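\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Lik}{\mathcal L}
\newcommand{\Cc}{\mathcal C}
\newcommand{\vt}{\vartheta}
\newcommand{\Id}{\mathbf I}
\newcommand{\Nor}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp Posterior Contraction for Mixed-Type Multivariate Regression with Shrinkage Priors and Exponentially Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mixed-type multivariate Bayesian model with shrinkage priors of Wang, Bai and Huang, in which continuous and discrete responses share a Gaussian random effect with unknown covariance. For Gaussian designs, we bound the distance between the posterior and a row-sparse truth from above and from below, signal by signal, in terms of a conditional mutual information. The number $s_0$ of active covariates need only satisfy $s_0\log n=o(n)$, and the total number $p$ may be exponential in the sample size $n$. Under exponential growth there is a phase transition at an explicit capacity. If $(\log p)/n$ is below it, a suitably scaled horseshoe posterior contracts at the parametric rate $(s_0/n)^{1/2}$, with or without a screening step. Above it the posterior is inconsistent, and for independent covariates no method can screen the active variables. For independent covariates, the parametric rate and the threshold extend to every superpolynomial growth rate of $p$. These results remove the logarithmic factor from the two-step rate of Wang, Bai and Huang, and replace its hypotheses, which we show to be insufficient, by a sharp condition.
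\end{abstract}

\noindent\textbf{MSC:} Primary 62F15, 62F12; secondary 62J12, 62B10.\\
\textbf{Keywords:} global-local shrinkage prior, mixed responses, mutual information, posterior contraction, variable screening.

\section{Introduction}

\subsection{Motivation}

A single study often records outcomes of several kinds, such as a laboratory measurement, a disease indicator and an event count, together with far more covariates than subjects. For such data, Wang, Bai and Huang \cite{WBH} proposed the mixed-type multivariate Bayesian model with shrinkage priors (Mt-MBSP). It links $q$ responses through a Gaussian random effect and places a global-local (GL) prior on each row of the $p\times q$ coefficient matrix.

Their theory gives two rates. Let $s_0$ be the number of nonzero rows. The one-step posterior, which uses all covariates, is stated to contract at rate $(s_0\log p/n)^{1/2}$ when $s_0\log p=o(n)$ \cite[Theorem 1]{WBH}. The two-step posterior, which is refitted on $k_n<n$ screened covariates, is stated to contract at rate $(s_0\log k_n/n)^{1/2}$ under a beta-min condition when $\log p=O(n^\alpha)$, for any $\alpha\ge1$ \cite[Theorem 4]{WBH}.

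The second statement cannot hold in that generality. When $\alpha>1$, the sample carries too little information to locate even one active covariate among $\exp(n^\alpha)$; see Theorem \ref{thm:limits}(ii). Exponential growth is nevertheless within reach. We determine its exact extent for Gaussian designs, and obtain a rate faster than either of the two above.

\subsection{Related works}

Contraction at rate $(s_0\log p/n)^{1/2}$ is known for continuous shrinkage priors in linear \cite{SL}, multivariate linear \cite{ZG} and logistic \cite{WG} regression, and for point-mass priors in generalized linear models \cite{JG}. Ghosh and Deshpande \cite{GD} treat a growing number of binary and continuous responses with a spike-and-slab LASSO prior. All of these results require $s_0\log p=o(n)$. We borrow from Song and Liang \cite{SL} the idea of comparing a GL prior with a spike-and-slab prior by cutting it at a tiny radius.

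Strong signals are known to remove the logarithm from the rate in linear models \cite{Nd}. Beyond linear models, the closest Bayesian result we know is that of Li and Lu \cite{LL}; see also \cite{LCM}. They obtain the rate $(s_0/n)^{1/2}$, and a Bernstein--von Mises theorem, for univariate generalized linear models with point-mass priors and no nuisance parameters. They verify their conditions when $s_0^2\log p=o(n)$ for fixed designs and when $s_0^2(\log p)^2=o(n)$ for random designs. Their beta-min condition contains a large unspecified constant.

Exponential growth of $p$ is familiar in information theory. Jin, Kim and Rao \cite{JKR} identified the limit of support recovery in Gaussian linear models of fixed sparsity with a multiple-access capacity, and Jin and Rao \cite{JR} extended this to several responses. Scarlett and Cevher \cite{SC} gave bounds for general observation models in terms of conditional mutual information, for decoders that know the sparsity, the noise law and the distribution of the coefficients. Luneau, Barbier and Macris \cite{LBM} computed the Bayes risk of sparse generalized linear models with a known signal distribution. The capacity used below comes from \cite{JKR,JR,SC}, and our impossibility proofs adapt the standard arguments used there. Our contribution is the analysis of the posterior.

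\subsection{Our contributions}

\begin{enumerate}
\item We bound the radius of the one-step posterior on both sides, for every signal and every well-conditioned Gaussian design (Theorem \ref{thm:radius}). The upper bound contains both rates of \cite{WBH} as special cases. The lower bound gives a necessary condition for consistency. Neither requires $s_0\log p=o(n)$ or a beta-min condition.
\item Below the capacity we obtain the rate $(s_0/n)^{1/2}$, jointly for the coefficients and the random-effect covariance (Theorem \ref{thm:oracle}). This holds for all such designs when $p$ grows exponentially, and for independent covariates whenever $s_0\log n=o(n)$. The prior uses no knowledge of $s_0$ or of the signal.
\item The two-step posterior has the same rate (Theorem \ref{thm:two}). For independent covariates and superpolynomial $p$, no screening rule works above the capacity (Theorem \ref{thm:limits}).
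\end{enumerate}

The hypotheses of \cite{WBH} have to be strengthened in some way. Ours differ from theirs mainly in taking the design to be Gaussian and in restricting the coefficients of the discrete responses. We also let the global scale of the prior depend on $p$.

Section \ref{sec:model} describes the model. Sections \ref{sec:one} and \ref{sec:two} treat the one-step and two-step posteriors, and Section \ref{sec:disc} lists what remains open. The proofs are in Appendix \ref{app}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Id$ for an identity matrix. For $S\subset\{1,\dots,p\}$, the symbols $x_S$, $X_S$ and $B_S$ denote the entries of $x$, the columns of $X$ and the rows of $B$ indexed by $S$. The rows of $B$ are $b_j$ and its columns are $\beta_k$. We put $\sigma(t)=e^t/(1+e^t)$ and $s\wedge t=\min(s,t)$. The Hellinger distance is given by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

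\section{The Mt-MBSP model}\label{sec:model}

\subsection{Joint modeling of mixed-type responses}

The data $(X,Y)$ are $n$ independent pairs $(x_i,y_i)$ with $x_i\in\mathbb R^p$ and $y_i\in\mathbb R^q$. Let
\[
\theta_i=B^\top x_i+u_i,\qquad u_i\sim\Nor_q(0,\Sigma)\ \text{ independent of }x_i .
\]
Given $(x_i,\theta_i)$, the responses $y_{ik}$ are independent with densities $f_k(\cdot\mid\theta_{ik})$. Each $f_k(\cdot\mid\theta)$ is of one of three types:
\begin{itemize}
\item continuous, $\Nor(\theta,1)$;
\item binomial with $r_k$ trials and success probability $\sigma(\theta)$, called Bernoulli if $r_k=1$;
\item negative binomial, $f_k(y\mid\theta)=\binom{y+r_k-1}{y}\sigma(\theta)^{r_k}\{1-\sigma(\theta)\}^y$ with $r_k>0$.
\end{itemize}
The number $q$, the types and the $r_k$ are fixed and known. For $\vt=(B,\Sigma)$, let $P_\vt$ be the law of one pair. The likelihood is
\[
\Lik(\vt)=\prod_{i=1}^n f(y_i\mid B^\top x_i,\Sigma),\qquad
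f(y\mid\mu,\Sigma)=E_{u\sim\Nor(0,\Sigma)}\prod_{k=1}^q f_k(y_k\mid\mu_k+u_k).
\]
The true parameter is $\vt_0=(B_0,\Sigma_0)$, and $P_0$ and $E_0$ refer to data generated from it. The set of nonzero rows of $B_0$ is $S_0$, and $s_0=|S_0|$.

\subsection{Prior specification}

As in \cite{WBH}, the rows of $B$ and the matrix $\Sigma$ are independent under the prior $\Pi$, with
\[
b_j\mid\xi_j\sim\Nor_q(0,\tau\xi_j\Id),\qquad \xi_j\sim\pi_\xi,\qquad \Sigma\sim\mathcal{IW}(d_1,d_2\Id).
\]
Here $d_1>q-1$ and $d_2>0$ are fixed, and $\pi_\xi$ is a fixed density whose tail is of order $\xi^{-a-1}$ for some $a>0$. The horseshoe \cite{CPS} has $a=1/2$. A row has norm at least one with prior probability of order $\tau^a$. Thus
\[
\lambda=a\log(1/\tau)
\]
is the price, on the logarithmic scale, that the prior charges for an active row.

\subsection{Information lost by a submodel}

Suppose that $x\sim\Nor_p(0,\Gamma)$. The model is then closed under deletion of covariates. For a set $S$, define a matrix $B^S$ with zero rows outside $S$, and a matrix $G_S$, by
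\[
(B^S)^\top x=E(B_0^\top x\mid x_S),\qquad G_S=\operatorname{Cov}(B_0^\top x\mid x_S).
\]
Given $x_S$, the response follows the model with parameter $\vt_S=(B^S,\Sigma_0+G_S)$. The information lost by keeping only $x_S$ is
\[
I(S)=\mathrm{KL}(P_{\vt_0}\,\|\,P_{\vt_S}),
\]
which is the conditional mutual information of $x$ and $y$ given $x_S$. For $t>0$, define
\begin{equation}\label{eq:RC}
R(t)=\max\bigl\{I(S): S\text{ minimizes } nI(S)+t|S|\bigr\},\qquad
\Cc=\min_{|S|<s_0}\frac{I(S)}{s_0-|S|}.
\end{equation}
So $R(t)$ is the information given up by the best submodel when each covariate costs $t$. We call $\Cc$ the \emph{capacity}. Comparing with $S=S_0$ shows that
\begin{equation}\label{eq:Rjump}
R(t)=0\ \text{ if } t<n\Cc,\qquad R(t)\ge\Cc\ \text{ if } t>n\Cc .
\end{equation}
If $\Gamma=\Id$, then $I(S)=I(S\cap S_0)$, so only subsets of $S_0$ matter in \eqref{eq:RC}.

\begin{example}[continuous responses]\label{ex}
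If all responses are continuous and $\Gamma=\Id$, then
\[
\Cc=\min_{\emptyset\ne T\subset S_0}\frac1{2|T|}\log\det\bigl\{\Id+(\Id+\Sigma_0)^{-1}B_{0,T}^\top B_{0,T}\bigr\},
\]
as in \cite{JR}. Fix $\Sigma_0$. For $s_0$ rows of norm one, $\Cc\asymp s_0^{-1}\log(1+s_0)$. For a single row of squared norm $n$, $\Cc\sim\frac12\log n$.
\end{example}

\begin{example}[binary responses]
If all responses are Bernoulli, then $I(\emptyset)\le q\log2$. Hence $\Cc\le(q\log2)/s_0$, however strong the signal is.
\end{example}

\section{Asymptotic theory for one-step Mt-MBSP}\label{sec:one}

\subsection{Upper and lower bounds on the posterior radius}

The quantities $p$, $\Gamma$, $\vt_0$ and $\tau$ may vary arbitrarily with $n$, subject to the following conditions, in which $L\ge2$ is a constant.
\begin{enumerate}[label=(A\arabic*)]
\item $p\ge n$, $s_0\ge1$ and $s_0\log n=o(n)$.
\item $x_i\sim\Nor_p(0,\Gamma)$, and the eigenvalues of $\Gamma$ lie in $[1/L,L]$.
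\item The eigenvalues of $\Sigma_0$ lie in $[1/L,L]$.
\item $\|\beta_{0k}\|\le n^L$ for continuous responses, $\|\beta_{0k}\|\le L$ for discrete responses, and also $\|\beta_{0k}\|\ge1/L$ for Bernoulli responses.
\end{enumerate}
Assumption (A1) is the sparsity condition of \cite[Theorem 4]{WBH} with $k_n=n-1$. Assumption (A2) covers the autoregressive design simulated in \cite{WBH}, and $\Gamma$ need not be known. The upper bound for discrete responses in (A4) keeps their Fisher information from vanishing. The lower bound is an identifiability condition: if $\beta_{0k}=0$, a Bernoulli response is a fair coin for every value of $\Sigma_{kk}$.

We impose two conditions on the prior, with constants $\kappa,K>0$.
\begin{enumerate}[label=(B\arabic*)]
\item $\xi^{a+1}\pi_\xi(\xi)$ has a limit in $(0,\infty)$ as $\xi\to\infty$.
\item $\tau^{a\wedge1}\le p^{-1-\kappa}n^{-K}$ and $\lambda\le n^L$.
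\end{enumerate}
Assumption (B1) is the tail condition of \cite{WBH}. Throughout, $\epsilon\in(0,1)$ and $\kappa>0$ are fixed but arbitrarily small. The constant $K$ is taken large enough in terms of $\epsilon$, $\kappa$, $L$, the $f_k$, $\pi_\xi$, $d_1$ and $d_2$. Its value is immaterial when $\log n=o(\log p)$. In that case the horseshoe with
\begin{equation}\label{eq:hs}
\tau=p^{-2-2t},\qquad\text{so that}\quad\lambda=(1+t)\log p,
\end{equation}
satisfies the first part of (B2) for every fixed $t>0$, with $\kappa=t/2$ and any $K$.

\begin{theorem}[posterior radius of one-step Mt-MBSP]\label{thm:radius}
Assume (A1)--(A4) and (B1)--(B2). Put $R_\pm=R((1\pm\epsilon)\lambda)$ and $\Delta_n=s_0\log n/n$. There is a constant $M$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $E_0\,\Pi\bigl(\|B-B_0\|_F^2<R_-/M-M\Delta_n\mid X,Y\bigr)\to0$.
\item If $R_+\to0$, then
\[
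E_0\,\Pi\bigl(\|B-B_0\|_F^2+\|\Sigma-\Sigma_0\|_F^2>M(R_++\Delta_n)\mid X,Y\bigr)\to0 .
\]
Moreover, with expected posterior probability tending to one, $\|B-B^U\|_F^2\le M\Delta_n$ for some set $U$ such that
\begin{equation}\label{eq:sandwich}
(1-\epsilon)R_--M\Delta_n\le I(U)\le(1+\epsilon)R_++M\Delta_n .
\end{equation}
\end{enumerate}
\end{theorem}

The posterior is therefore consistent if $R_+\to0$, and only if $R_-\to0$.

To compare with \cite{WBH}, use the bound $I(S)\le C\|B_{0,S_0\setminus S}\|_F^2$ of Lemma \ref{lem:info}, where $C$ is a constant. It gives
\[
R(t)\le\min_S\{I(S)+t|S|/n\}\le\sum_{j\in S_0}\min\{C\|b_{0j}\|^2,\ t/n\}.
\]
If $\lambda\asymp\log p$ and $s_0\log p=o(n)$, part (ii) thus yields their one-step rate $(s_0\log p/n)^{1/2}$, with a large constant in front. If $n\Cc>(1+\epsilon)\lambda$, then $R_+=0$ by \eqref{eq:Rjump}. The one-step posterior then already has the rate $(s_0\log n/n)^{1/2}$ that the two-step method was designed to achieve.

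\subsection{The parametric rate and the phase transition under exponential growth}

Below the capacity, the remaining logarithm can also be removed.

\begin{theorem}[parametric contraction rate]\label{thm:oracle}
Assume (A1)--(A4), (B1)--(B2) and
\begin{equation}\label{eq:cap}
n\Cc\ge(1+\epsilon)\lambda .
\end{equation}
Suppose that either (a) $s_0\log n=o(\log p)$, or (b) $\Gamma=\Id$. Then, for every $M_n\to\infty$,
\begin{equation}\label{eq:oracle}
E_0\,\Pi\Bigl(\|B-B_0\|_F+\|\Sigma-\Sigma_0\|_F>M_n\sqrt{s_0/n}\Bigm|X,Y\Bigr)\to0 .
\end{equation}
In addition, $E_0\,\Pi(\{j:\|b_j\|>\eta\}\ne S_0\mid X,Y)\to0$, where $\eta=n^{-7(L+3)}$.
\end{theorem}

Condition (a) follows from (A1) whenever $\log p$ is at least of order $n$. By Example \ref{ex}, the theorem covers cases where $s_0\log p$ has order $n\log s_0$, and cases where $\log p$ itself has order $n\log n$. Combining the two theorems with \eqref{eq:Rjump} gives the following.

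\begin{corollary}[phase transition]\label{cor}
Assume (A1)--(A4). Suppose that $(\log p)/n\to\rho$ and $\Cc\to\Cc_\infty$, with both limits in $(0,\infty)$. Use the horseshoe prior with scale \eqref{eq:hs}. If $(1+t)\rho<\Cc_\infty$, then \eqref{eq:oracle} holds. If $(1+t)\rho>\Cc_\infty$, then $E_0\,\Pi(\|B-B_0\|_F\le c\mid X,Y)\to0$ for some $c>0$.
\end{corollary}

Since $t>0$ is arbitrary, every $\rho<\Cc_\infty$ can be handled. The inconsistency stated in \cite[Theorem 2]{WBH} for $\log p\asymp n$ concerns a global scale that depends only on $n$. Corollary \ref{cor} shows that one-step fitting as such does not require $\log p=o(n)$.

Case (b) is the hardest to prove. Our general bounds on marginal likelihoods lose a factor $n^{O(s_0)}$, which can far exceed the margin $e^{\epsilon\lambda}$ by which one active row is detected. We avoid this loss by writing the Bayes factor of $S_0$ against a submodel as an average over the posterior of the submodel. That posterior does not involve the omitted covariates, and their conditional law is strongly log-concave. A logarithmic Sobolev inequality then controls the average at a cost proportional to the omitted signal alone.

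\section{Two-step Mt-MBSP}\label{sec:two}

\subsection{Two-step algorithm}

Let $q_\alpha(\cdot)$ denote a posterior quantile, and let $\gamma\ge0$. The algorithm of \cite{WBH} is as follows.
\begin{description}
\item[Step 1.] Fit the model with all covariates. Let $\mathcal A_n$ be the set of $j$ such that $q_{0.025}(b_{jk})>-\gamma$ or $q_{0.975}(b_{jk})<\gamma$ for some $k$. Let $\mathcal J_n$ consist of the $k_n=(n-1)\wedge|\mathcal A_n|$ members of $\mathcal A_n$ with the largest scores $\max_k|q_{0.5}(b_{jk})|$.
\item[Step 2.] Set the rows outside $\mathcal J_n$ to zero and refit. Select the rows in which some equal-tailed 95\% credible interval excludes zero.
\end{description}
We keep the same $\tau$ in both steps. In \cite{WBH} the absolute value in the score is outside the maximum. We have moved it inside so that a row such as $(-1,0)$ is not overlooked.

\subsection{Sure screening and contraction rate}

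\begin{theorem}[two-step Mt-MBSP]\label{thm:two}
Assume the conditions of Theorem \ref{thm:oracle}.
\begin{enumerate}[label=(\roman*)]
\item If $\mathcal J_n$ is any data-dependent set with $P_0(S_0\subset\mathcal J_n)\to1$, then the Step 2 posterior satisfies \eqref{eq:oracle}. One such set consists of the $n-1$ indices with the largest posterior medians of $\|b_j\|$.
\item In case (a), the set from Step 1 satisfies $P_0(S_0\subset\mathcal J_n)\to1$ for every choice of $\gamma\ge0$, even a data-dependent one. Step 2 then selects exactly $S_0$ with probability tending to one.
\end{enumerate}
\end{theorem}

\subsection{Limits of screening}

\begin{theorem}[no screening above the capacity]\label{thm:limits}
Let $\mathcal J$ be any data-dependent, possibly randomized, set of at most $k_n<p$ indices, with $k_n$ deterministic.
\begin{enumerate}[label=(\roman*)]
\item Assume (A1)--(A4) with $\Gamma=\Id$, and permute the rows of $B_0$ uniformly at random. If $p/k_n\to\infty$ and $n\Cc\le(1-\epsilon)\log(p/k_n)$, then the probability that $\mathcal J$ contains all active indices tends to zero.
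\item Let $X$ be any fixed design whose columns have squared norm at most $nD$. Let $P_j$ be the law of the data when row $j$ of $B_0$ equals $b$ and the other rows vanish. Then
\[
\frac1p\sum_{j=1}^pP_j(j\in\mathcal J)\le\frac{n\log(1+D\,b^\top\Sigma_0^{-1}b)+2\log2}{2\log(p/k_n)} .
\]
\end{enumerate}
\end{theorem}

When $\log n=o(\log p)$ and $k_n<n$, part (i) matches \eqref{eq:cap} for the prior \eqref{eq:hs}, up to a factor arbitrarily close to one. It also limits estimation. If an estimator has Frobenius error below $\frac12\min_{j\in S_0}\|b_{0j}\|$, then its $s_0$ largest rows are the active ones.

In part (ii), take $\|b\|=1$, $k_n<n$, $D$ polynomial in $n$, and $\log p=n^\alpha$ with $\alpha>1$. For some $j$, the two-step method then deletes the only active row with probability tending to one, so its error is at least one. This signal satisfies the sparsity, size and beta-min conditions of \cite[Theorem 4]{WBH}. The eigenvalue condition there concerns sets of $o(n/\log p)$ columns, so it does not constrain the design in this regime. That theorem therefore cannot hold as stated.

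\section{Discussion}\label{sec:disc}

For Gaussian designs, the Mt-MBSP posterior behaves like the submodel that minimizes lost information plus a price $\lambda$ per covariate. With the horseshoe and superpolynomial $p$, this price can be brought arbitrarily close to $\log p$, which is the least possible for independent covariates.

Several questions remain open. For correlated designs in which $s_0\log n$ is not $o(\log p)$, we obtain only the rate $(s_0\log n/n)^{1/2}$ below the capacity. For correlated designs we have shown the threshold to be sharp for this posterior, but not for all procedures. We have not treated non-Gaussian designs, multinomial responses, unknown dispersion parameters or growing $q$. Finally, the results concern the exact posterior and say nothing about the mixing time of a sampler.

\appendix
\section{Proofs}\label{app}

Constants $c,C>0$ may change from line to line. They do not depend on $n$ or on $K$, and $K$ is chosen last. All claims are for large $n$, and ``w.h.p.'' means with $P_0$-probability tending to one. Put
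\[
N=n^{L+3},\qquad\eta=N^{-7},\qquad\mathcal D=\{\max_{i,j}|x_{ij}|\le N\}.
\]
Since $\log p\le\lambda\le n^L$, the event $\mathcal D$ holds w.h.p.

Call a row \emph{large} if its norm exceeds $\eta$, and \emph{small} otherwise. Let $\omega$ be the prior odds that a row is large, and let $g$ be its density given that it is large. By (B1), the prior density of a row satisfies
\[
\int(2\pi\tau\xi)^{-q/2}e^{-\|b\|^2/(2\tau\xi)}\pi_\xi(\xi)\,d\xi\asymp\tau^a\|b\|^{-q-2a}\qquad\text{for }\|b\|^2\ge\tau .
\]
For large $K$, (B2) gives $\tau\le\eta^2$, and hence
\begin{gather}
g(b)\asymp\eta^{2a}\|b\|^{-q-2a}\ \text{ for }\|b\|>\eta,\qquad
e^{-\lambda}\le\omega\le n^Ce^{-\lambda}\le p^{-1-\kappa}n^{C-K},\label{eq:prior}\\
p\,E\bigl(\|b_1\|^2\mid b_1\text{ small}\bigr)\le Cp\,\tau^{a\wedge1}\log(1/\tau)\le\eta^2.\label{eq:small}
\end{gather}
Let $\pi_\Sigma$ be the inverse-Wishart density, which is bounded. Under $\Pi_S$, let the rows in $S$ be independent with density $g$, let the other rows be zero, and let $\Sigma\sim\pi_\Sigma$ independently. Put
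\[
m(S)=\int\Lik\,d\Pi_S,\qquad w(S)=\omega^{|S|}m(S).
\]

Fix $0<a_0<\min(1,2a,d_1-q+1)$. Then $\|b\|$ under $g$ and $\|\Sigma^{1/2}\|_F$ under $\pi_\Sigma$ have bounded moments of order $a_0$. Fix $\zeta\in[1/2,1)$ with $\zeta(1+\kappa)\ge1$ and $a_0\zeta/(1-\zeta)>q^2$. For any given $C$, \eqref{eq:prior} shows that $pn^C\omega^\zeta\to0$ once $K$ is large.

We use the metric $d$ given by
\[
d^2(\vt,\vt')=\|B-B'\|_F^2+\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2 .
\]
A parameter is \emph{regular} if it satisfies (A3) and the conditions on discrete responses in (A4), with $2L$ in place of $L$.

Two known inequalities are needed. Let $\nu\propto e^{-V}$ be a probability density with $\nabla^2V\succeq\Sigma^{-1}$, and let $\psi$ be smooth. The Brascamp--Lieb inequality \cite{BL} gives $\operatorname{Var}_\nu\psi\le\int\nabla\psi^\top\Sigma\nabla\psi\,d\nu$. If $\Sigma=\Id$, then $\nu$ satisfies the logarithmic Sobolev inequality with the standard Gaussian constant \cite{BE}. By Bobkov and G\"otze \cite[Theorem 2.1]{BG}, this implies
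\begin{equation}\label{eq:BG}
\int e^{\psi-\int\psi\,d\nu}\,d\nu\le\int e^{\|\nabla\psi\|^2}d\nu .
\end{equation}

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:score}
Fix $y$. Let $s(\mu,\Sigma)=\nabla_\mu\log f(y\mid\mu,\Sigma)$, and let $\bar u(\mu,\Sigma)$ be the conditional mean of $u$ given $y$. Then $-\Sigma^{-1}\preceq\nabla^2_\mu\log f\preceq0$. If $\Sigma$ and $\Sigma_0$ have eigenvalues in $[1/(2L),2L]$, then
\[
\|s(\mu,\Sigma)-s(\mu_0,\Sigma_0)\|\le C\|\mu-\mu_0\|+C\|\Sigma-\Sigma_0\|\,\{1+\|\bar u(\mu_0,\Sigma_0)\|\}.
\]
\end{lemma}

\begin{proof}
Differentiation gives $s=\Sigma^{-1}\bar u$ and $\nabla_\mu^2\log f=\Sigma^{-1}\operatorname{Cov}(u\mid y)\Sigma^{-1}-\Sigma^{-1}$. Each $f_k$ is log-concave in $\theta$, so Brascamp--Lieb gives $\operatorname{Cov}(u\mid y)\preceq\Sigma$. This proves the first claim and reduces the second to the case $\mu=\mu_0$.

Let $H=\Sigma^{-1}-\Sigma_0^{-1}$, and let a subscript $t\in[0,1]$ refer to the conditional law of $u$ when its prior precision is $\Sigma_0^{-1}+tH$. Then $\partial_t\bar u_t=-\frac12\operatorname{Cov}_t(u,u^\top Hu)$. By Cauchy--Schwarz and Brascamp--Lieb,
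\[
\|\partial_t\bar u_t\|\le C\|H\|(E_t\|u\|^2)^{1/2}\le C\|H\|(1+\|\bar u_t\|).
\]
Gr\"onwall's inequality and $s=\Sigma^{-1}\bar u$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:hell}
For all $\vt$ and $\vt^*$, $h(P_\vt,P_{\vt^*})\le Cd(\vt,\vt^*)$. If $\vt^*$ is regular, then also $h(P_\vt,P_{\vt^*})\ge c\{1\wedge d(\vt,\vt^*)\}$.
\end{lemma}

\begin{proof}
The Fisher information of $f_k$ is at most $\max(1,r_k)$. Hence $\theta\mapsto f_k(\cdot\mid\theta)$ is Lipschitz for $h$. Write $u=\Sigma^{1/2}z$ with the same standard normal $z$ under both parameters. Joint convexity of $h^2$ then gives the upper bound.

For the lower bound, subtract $x^\top\beta_k^*$ from each continuous response, so that $\beta_k^*=0$ for those $k$. Next whiten $x$ and project it onto a $2q$-dimensional space containing the columns of $\Gamma^{1/2}B$ and $\Gamma^{1/2}B^*$. These operations preserve $h$ and change $d$ by a bounded factor. We may therefore assume that $x\sim\Nor_{2q}(0,\Id)$, and that $\vt^*$ lies in a compact set on which $\Sigma^*\succ0$ and the Bernoulli columns are nonzero. For each such $\vt^*$ we prove two facts.
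\begin{enumerate}[label=(F\arabic*)]
\item If $h(P_{\vt_m},P_{\vt^*})\to0$, then $\vt_m\to\vt^*$.
\item If the derivative of $E_\vt\{\varphi(y)\mid x\}$ at $\vt^*$ in a direction $(\dot B,\dot\Sigma)$ vanishes for all $x$ and all bounded $\varphi$, then $(\dot B,\dot\Sigma)=0$.
\end{enumerate}

These facts suffice. If the bound failed, there would be $\vt_m\ne\vt_m^*$ with $\vt_m^*\to\vt^*$ and $h(P_{\vt_m},P_{\vt_m^*})=o\{1\wedge d(\vt_m,\vt_m^*)\}$. By (F1), $\vt_m\to\vt^*$. Along a subsequence, the normalized differences $\vt_m-\vt_m^*$ converge to a nonzero direction. For bounded $\varphi$, the map $\vt\mapsto E_\vt(\varphi\mid x)$ is continuously differentiable, and
\[
E\bigl|E_{\vt_m}(\varphi\mid x)-E_{\vt_m^*}(\varphi\mid x)\bigr|\le2\|\varphi\|_\infty\,h(P_{\vt_m},P_{\vt_m^*}).
\]
By Fatou's lemma the derivative in that direction vanishes for almost all $x$, and by continuity for all $x$. This contradicts (F2).

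In proving (F1) we may pass to a subsequence along which the laws of $y$ given $x$ converge for almost every $x$. We first treat one response $k$ at a time. Write $\beta=\beta_k$, $\mu=x^\top\beta$ and $v=\Sigma_{kk}$. For a continuous response, $y_k\mid x\sim\Nor(\mu,1+v)$, so both facts hold for $(\beta,v)$.

\emph{Discrete responses other than Bernoulli.} For some $r>0$, both $E\sigma^r(\theta_k)$ and $E\sigma^{r+1}(\theta_k)$, computed given $x$, are means of bounded functions of $y_k$. For the binomial, take $r=1$ and use $y_k$ and $y_k(y_k-1)$. For the negative binomial, take $r=r_k$ and use the indicators of $0$ and $1$. The difference of the two means is positive and tends to zero as $|\mu|+v\to\infty$. So $(\mu_m,v_m)$ is bounded.

Let $(\mu,v)$ be a limit point, and let $D$ be the difference of the distribution functions of $\Nor(\mu,v)$ and $\Nor(\mu^*,v^*)$. Integration by parts gives
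\[
\int(\sigma^r)'D=\int\sigma\,(\sigma^r)'D=0 .
\]
If $(\mu,v)\ne(\mu^*,v^*)$, then $D\neq0$ almost everywhere and $D$ changes sign at most once. The first identity forces a change of sign, say at $t_0$. Then $\{\sigma-\sigma(t_0)\}(\sigma^r)'D$ has constant sign and zero integral, which is impossible. Thus $(x^\top\beta_m,v_m)\to(x^\top\beta^*,v^*)$ for almost every $x$, and $\beta_m\to\beta^*$. For (F2), repeat the argument with $D$ the derivative of the normal distribution function in the direction $(\dot\mu,\dot v)$. This is the normal density times an affine function, and the affine function is zero only if $(\dot\mu,\dot v)=0$.

\emph{Bernoulli responses.} Here $P(y_k=1\mid x)=F_v(x^\top\beta)$, where $F_v$ is the distribution function of the sum $\Lambda_v$ of independent logistic and $\Nor(0,v)$ variables. Since $F_v(t)-\frac12$ has the sign of $t$, we get $\beta_m/\|\beta_m\|\to\beta^*/\|\beta^*\|$. By monotonicity, $\Lambda_{v_m}/\|\beta_m\|$ then converges in law to $\Lambda_{v^*}/\|\beta^*\|$. With $e_m=1/\|\beta_m\|$, its characteristic function is
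\[
\frac{\pi e_mt}{\sinh(\pi e_mt)}\exp(-v_me_m^2t^2/2).
\]
The limit is positive, so $(e_m,v_me_m^2)$ is bounded. For any limit point, the quadratic and linear terms of the logarithm as $t\to\infty$ determine both coordinates. This proves (F1) for $(\beta,v)$. In (F2) we have, for all $x$,
\[
F_{v^*}'(x^\top\beta^*)\,x^\top\dot\beta+\tfrac12\dot vF_{v^*}''(x^\top\beta^*)=0 .
\]
From $|\sigma''|\le\sigma'$ we get $|F_v''|\le F_v'$. So $x^\top\dot\beta$ is bounded in $x$, and $\dot\beta=0$. Since $\beta^*\ne0$, it follows that $\dot v=0$.

\emph{Off-diagonal entries.} Each response has an event whose probability given $\theta_k$ is a function $H_k(\theta_k)$ with bounded positive derivative. For the three types, take $\{y_k>0\}$, $\{y_k=r_k\}$ and $\{y_k=0\}$. Fix $x$, the means and the variances. By Gaussian integration by parts, the derivative of $EH_k(\theta_k)H_l(\theta_l)$ in $\Sigma_{kl}$ is $EH_k'(\theta_k)H_l'(\theta_l)>0$. This expectation is therefore strictly increasing, as well as continuous, on the closed interval of possible covariances. Both facts follow for $\Sigma_{kl}$.
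\end{proof}

\begin{lemma}\label{lem:info}
For every $S$,
\begin{equation}\label{eq:Ibounds}
c\{1\wedge d^2(\vt_S,\vt_0)\}\le I(S)\le C\|B_{0,S_0\setminus S}\|_F^2 .
\end{equation}
In particular, there is $c_1>0$ such that $I(S)\le c_1$ implies that $\vt_S$ is regular and $\tr G_S\le CI(S)$. Let $\imath(S)=\log\{\Lik(\vt_0)/\Lik(\vt_S)\}$. For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all $v\ge0$,
\begin{equation}\label{eq:conc}
P_0\bigl\{|\imath(S)-nI(S)|>\delta nI(S)+v\bigr\}\le2e^{-c_\delta\{nI(S)+v\}} .
\end{equation}
\end{lemma}

\begin{proof}
Write $I=I(S)$ and $G=G_S$. The lower bound follows from $I\ge h^2(P_{\vt_0},P_{\vt_S})$ and Lemma \ref{lem:hell}. Since $B^S$ is a least-squares projection,
\[
\tr G=\|\Gamma^{1/2}(B_0-B^S)\|_F^2\le L\|B_{0,S_0\setminus S}\|_F^2 .
\]
In particular $I\ge c(1\wedge\tr G)$.

Let $Z$ be the contribution of one observation to $\imath(S)$. Let $Z^*$ be the corresponding log-likelihood ratio when $\theta$ is observed, and $Z^c$ the one when only the continuous responses are observed. Their means satisfy $I^c\le I\le I^*$ by data processing. If $g_k$ are the eigenvalues of $\Sigma_0^{-1}G$, then $I^*=\frac12\sum_k\log(1+g_k)\le C\tr G$. This proves \eqref{eq:Ibounds}. A Gaussian integral gives
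\begin{equation}\label{eq:mgf}
E_0e^{tZ^*}=e^{tI^*}\prod_k\Bigl(1-\frac{t^2g_k}{1+g_k}\Bigr)^{-1/2},\qquad|t|\le1,
\end{equation}
and a formula of the same form holds for $Z^c$. Data processing also gives $E_0e^{tZ}\le E_0e^{tZ^*}$ for $t>0$, and $E_0e^{-Z/2}\le E_0e^{-Z^c/2}$.

We claim that $\log E_0e^{t(Z-I)}\le Ct^2I$ for $|t|\le1/2$. Then \eqref{eq:conc} is Chernoff's bound with $|t|$ a small multiple of $\delta$.

If $\tr G\le1$, then $E_0e^{-Z}=1$, and \eqref{eq:mgf} gives $E_0e^Z\le\prod_k(1+g_k)\le1+CI$. The claim follows from $e^{tz}-1-tz\le t^2(e^z+e^{-z}-2)$.

If $\tr G>1$, then $I\ge c$. By (A4), the block of $G$ belonging to the discrete responses is bounded. The determinant of $\Sigma_0+G$ is at most the product of the determinants of its continuous and discrete blocks, so $I^*\le I^c+C$. The bounds at $t=\pm1/2$ now give $E_0e^{|Z-I|/2}\le C$. Hence $E_0e^{t(Z-I)}\le1+Ct^2$, and the claim follows because $I\ge c$.
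\end{proof}

Part (ii) of the next lemma is a fractional-moment form of an argument of Walker \cite{Wa}.

\begin{lemma}\label{lem:int}
\begin{enumerate}[label=(\roman*)]
\item Let $|S|\le2s_0$ and $v\ge0$. If $\Pi_S(A)>0$ and $d(\cdot,\vt_S)\le r\le c$ on $A$, then with $P_0$-probability at least $1-e^{-v}$,
\[
m(S)\ge\Pi_S(A)\,\Lik(\vt_S)\,e^{-Cnr^2-v}.
\]
In particular, $m(S)\ge n^{-Cs_0}e^{-v}\Lik(\vt_S)$ with probability at least $1-e^{-v}$.
\item Let $\vt^*$ be regular, $r\le1$, and $\Lambda$ a probability measure. If $A$ has distance at least $r$ from $\vt^*$ and diameter at most $cr$, then
\[
E_{\vt^*}\Bigl\{\int_A\frac{\Lik}{\Lik(\vt^*)}\,d\Lambda\Bigr\}^\zeta\le\Lambda(A)^\zeta e^{-cnr^2}.
\]
\item If $\vt^*$ is regular, $|S|\le N$ and $n^{-1/2}\le r\le1$, then
\[
E_{\vt^*}\Bigl\{\int_{d(\cdot,\vt^*)>r}\frac{\Lik}{\Lik(\vt^*)}\,d\Pi_S\Bigr\}^\zeta\le n^{C(|S|+1)}e^{-cnr^2}.
\]
This remains true if $\pi_\Sigma$ is replaced by any law with $E\|\Sigma^{1/2}\|_F^{a_0}\le C$.
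\end{enumerate}
\end{lemma}

\begin{proof}
(i) The pair $(X_S,Y)$ has the same law under $\vt_0$ and $\vt_S$. By Jensen's inequality,
\[
E_0\{\Pi_S(A)\Lik(\vt_S)/m(S)\}\le\sup_{\vt\in A}\{1+\chi^2(P_{\vt_S}\|P_\vt)\}^n .
\]
The divergence is at most the one between the laws of $(x,\theta)$. Given $x$, an affine map turns the two laws of $\theta$ into $\Nor(0,\Id)$ and $\Nor(\mu,V)$. Here $\|V-\Id\|\le Cr$, and $\mu$ is linear in $x$ with $E\|\mu\|^2\le Cr^2$. For small $r$, therefore,
\[
1+\chi^2\le\frac{\det V}{\det(2V-\Id)^{1/2}}\,E\exp\{\mu^\top(2V-\Id)^{-1}\mu\}\le e^{Cr^2}.
\]
Markov's inequality gives the first claim. For the second, let $A$ require each row in $S$, and also $\Sigma^{1/2}$, to be within $n^{-1/2}$ of its value at $\vt_S$. The entries of $\vt_S$ are at most $n^C$ in size, and $\Sigma_0+G_S\succeq\Id/L$. So \eqref{eq:prior} and the form of $\pi_\Sigma$ give $\Pi_S(A)\ge n^{-Cs_0}$, while $nr^2\le3s_0$.

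(ii) The integral equals $\Lambda(A)\prod_i(dQ_i/dP_{\vt^*})(x_i,y_i)$, where $Q_i$ is the predictive law after $i-1$ observations under $\Lambda(\cdot\mid A)$. Each $Q_i$ is a mixture of $P_\vt$ over $A$. Hellinger balls are convex, so Lemma \ref{lem:hell} gives $h(Q_i,P_{\vt^*})\ge cr$. By H\"older's inequality, the $\zeta$th moment of the $i$th factor given the past is at most $\{1-h^2(Q_i,P_{\vt^*})/2\}^{2(1-\zeta)}\le e^{-cr^2}$.

(iii) Partition the coordinates $(B_S,\Sigma^{1/2})$ into cubes of side $1/N$. Their diameter is at most $CN^{-1/2}=o(r)$. Consider a single row, or $\Sigma^{1/2}$, with law $\Lambda$ and dimension at most $q^2$. If $z_A$ is the center of the cube $A$, then by H\"older's inequality and the choice of $\zeta$,
\[
\sum_A\Lambda(A)^\zeta\le\Bigl\{\sum_A\Lambda(A)(1+\|z_A\|)^{a_0}\Bigr\}^\zeta\Bigl\{\sum_A(1+\|z_A\|)^{-a_0\zeta/(1-\zeta)}\Bigr\}^{1-\zeta}\le n^C .
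\]
Multiply over the $|S|+1$ factors. Then apply (ii) to the part of each cube where $d>r$, and use the subadditivity of $t\mapsto t^\zeta$.
\end{proof}

\begin{lemma}\label{lem:spike}
For $J\supset S_0$, consider the posterior fitted to the covariates in $J$. W.h.p., and uniformly in $J$, it is within total variation distance $o(1)$ of the following law. Draw $S\subset J$ with $|S|\le N$, with probability proportional to $w(S)$. Draw $(B_S,\Sigma)$ from $\Lik\,d\Pi_S/m(S)$. Draw the rows in $J\setminus S$ independently from the prior conditioned on being small.
\end{lemma}

\begin{proof}
Note that $\Lik\le1$. Also $E_0\{-\log\Lik(\vt_0)\}\le Cn$. To see this, bound the entropy of $y$ given $x$ by its cross-entropy against a product of $\Nor(x^\top\beta_{0k},1)$, uniform and geometric laws. The counts have bounded means by (A4). By Lemma \ref{lem:int}(i), it follows that $w(S_0)\ge e^{-N}$ w.h.p. We work on this event and on $\mathcal D$. The rest of the proof is deterministic.

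Let $B^\circ$ be $B$ with its small rows replaced by zero, and let $\Lik^\circ=\Lik(B^\circ,\Sigma)$. Integrating against the prior on $J$, we have $\int\Lik^\circ\ge(1+\omega)^{-p}w(S_0)\ge e^{-N}/2$.

Under the prior, each entry of $X(B-B^\circ)/(N\eta)$ is a sum of independent symmetric variables bounded by one. By \eqref{eq:small} its variance is at most one, so the mean of its exponential is at most $e$. It therefore exceeds $N^2$ in absolute value with probability at most $2e^{1-N^2}$. The Wishart matrix $\Sigma^{-1}$ has exponential tails. So outside a set of prior mass $e^{-cN^2}$,
\[
\|X(B-B^\circ)\|_F\le N^{-3}\qquad\text{and}\qquad\|\Sigma^{-1}\|\le N^2 .
\]

By Lemma \ref{lem:score}, $\ell=-\log\Lik$ is then a nonnegative function of $XB$ with an $N^2$-Lipschitz gradient. Hence $\|\nabla\ell\|^2\le2N^2\ell$, and $\sqrt\ell$ is $N$-Lipschitz. With $\ell^\circ=-\log\Lik^\circ$, this gives $|\sqrt\ell-\sqrt{\ell^\circ}|\le N^{-2}$. If $\ell^\circ\le N^2$, then $|\ell-\ell^\circ|\le3/N$. Otherwise both likelihoods are below $e^{-N^2/2}$. Therefore
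\[
\int|\Lik-\Lik^\circ|\le\frac4N\int\Lik^\circ+e^{-cN^2}=o\Bigl(\int\Lik^\circ\Bigr).
\]
The posterior formed with $\Lik^\circ$ is the stated law without the restriction $|S|\le N$. The restriction removes prior mass at most $(p\omega)^N\le e^{-2N}$, which is negligible because $\Lik^\circ\le1$.
\end{proof}

From now on we work with the law in Lemma \ref{lem:spike}, and all sets $S$ have at most $N$ elements. By \eqref{eq:small}, the small rows have total squared norm at most $\eta$ with probability at least $1-\eta$. They do not affect any of our rates.

Join two indices $j\ne k$ by an edge if $|\Gamma_{jk}|>N^{-5}$. The \emph{core} of $S$ consists of its elements that lie in $S_0$ or are connected to $S_0$ by a path inside $S\cup S_0$. Let $W(U)$ be the sum of $w(S)$ over the sets $S$ with core $U$.

\begin{lemma}\label{lem:core}
\begin{enumerate}[label=(\roman*)]
\item There are at most $n^{Cl}$ cores of size $l$.
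\item If $S$ has core $U$, then $E_0\{1_{\mathcal D}F(X_S,Y)\}\le4E_{\vt_U}F(X_S,Y)$ for every $F\ge0$.
\item Fix $\delta\in(0,1)$. W.h.p., $\sum_{|U|>2s_0}W(U)\le w(S_0)/n$, and every core with $|U|\le2s_0$ satisfies
\begin{equation}\label{eq:Wup}
W(U)\le n^{Cs_0}\Lik(\vt_0)\exp\{-\lambda|U|-(1-\delta)nI(U)\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\sum_k\Gamma_{jk}^2\le L^2$, all degrees are at most $L^2N^{10}$. A core can be listed so that each element lies in $S_0$, or is adjacent to $S_0$ or to an earlier element. This leaves at most $n^C$ choices at each step.

(ii) No edge joins $V=S\setminus U$ to $U\cup S_0$. Make these two blocks of covariates independent, keeping their marginal laws. Their joint covariance has dimension at most $2N$. It changes by at most $2N^{-4}$ in norm, and its spectrum stays in $[1/L,L]$. Where all entries are bounded by $N$, the log-density of these columns of $X$ therefore changes by at most $Cn/N\le\log2$. The same is true for the two blocks $V$ and $U$. Under the modified design, $Y$ given $X_S$ follows the model with parameter $\vt_U$. Passing to the modified design costs a factor 2. Integrating out $X_{S_0\setminus U}$ and restoring the law of $X_S$ costs another.

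(iii) Since $E_0\{m(S)/\Lik(\vt_0)\}=1$,
\[
E_0\sum_{|U|>2s_0}\frac{W(U)}{\Lik(\vt_0)}\le(1+\omega)^p\sum_{l>2s_0}(n^C\omega)^l\le(n^C\omega)^{2s_0}.
\]
On the other hand, Lemma \ref{lem:int}(i) shows that w.h.p.
\begin{equation}\label{eq:w0}
w(S_0)\ge n^{-Cs_0}\omega^{s_0}\Lik(\vt_0)\ge n^{-Cs_0}e^{-\lambda s_0}\Lik(\vt_0).
\end{equation}
As $\omega\le n^{C-K}$, Markov's inequality gives the first claim. By (ii),
\[
E_0\{1_{\mathcal D}W(U)/\Lik(\vt_U)\}\le4\omega^{|U|}(1+\omega)^p\le n^{Cs_0}e^{-\lambda|U|}.
\]
Apply Markov's inequality, and \eqref{eq:conc} with $v$ a large multiple of $s_0\log n$. A union bound over the $n^{Cs_0}$ cores gives \eqref{eq:Wup}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:radius}}

Let $S_\pm$ be minimizers of $nI(S)+(1\pm\epsilon)\lambda|S|$ with $I(S_\pm)=R_\pm$. Comparing with $S_0$ shows that $|S_\pm|\le s_0$. Fix a small $\delta>0$. By Lemma \ref{lem:int}(i) and \eqref{eq:conc}, w.h.p.
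\[
w(S_\pm)\ge n^{-Cs_0}\Lik(\vt_0)\exp\{-\lambda|S_\pm|-(1+\delta)nR_\pm\}.
\]
Compare this with Lemma \ref{lem:core}(iii), and sum over the $n^{Cs_0}$ cores of size at most $2s_0$. We find that the posterior concentrates on sets $S$ whose core $U$ has $|U|\le2s_0$ and satisfies, for both signs,
\[
(1-\delta)nI(U)+\lambda|U|\le(1+\delta)nR_\pm+\lambda|S_\pm|+Cn\Delta_n .
\]
The minimality of $S_\pm$ gives $\lambda(|S_\pm|-|U|)\le n\{I(U)-R_\pm\}/(1\pm\epsilon)$. With $\epsilon_\pm=\epsilon/(1\pm\epsilon)$, it follows that
\[
(\epsilon_+-\delta)I(U)\le(\epsilon_++\delta)R_++C\Delta_n,\qquad
(\epsilon_-+\delta)I(U)\ge(\epsilon_--\delta)R_--C\Delta_n .
\]
For $\delta$ small enough in terms of $\epsilon$, this is \eqref{eq:sandwich}.

The rows of $B$ in $S_0\setminus U=S_0\setminus S$ are small. So by \eqref{eq:Ibounds},
\[
I(U)\le C\|B_{0,S_0\setminus U}\|_F^2\le C\|B-B_0\|_F^2+Cs_0\eta^2 .
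\]
This proves (i).

Now suppose that $R_+\to0$. Every core satisfying \eqref{eq:sandwich} then has $\vt_U$ regular and $d^2(\vt_U,\vt_0)\le C(R_++\Delta_n)$. Let $r^2=M'\Delta_n$, and for such a core of size at most $2s_0$ put
\[
Z_U=\sum_{S\text{ with core }U}\omega^{|S|-|U|}\int_{d(\cdot,\vt_U)>r}\frac{\Lik}{\Lik(\vt_U)}\,d\Pi_S .
\]
Lemmas \ref{lem:core}(ii) and \ref{lem:int}(iii) give
\[
E_0(1_{\mathcal D}Z_U^\zeta)\le n^{Cs_0}e^{-cnr^2}(1+n^C\omega^\zeta)^p\le2n^{Cs_0}e^{-cnr^2}.
\]
By Lemma \ref{lem:int}(i), w.h.p.\ $m(U)\ge n^{-Cs_0}\Lik(\vt_U)$ for all these cores. The total weight is at least $w(U)$. So the posterior probability that the core is $U$ and $d(\vt,\vt_U)>r$ is at most $1\wedge n^{Cs_0}Z_U\le n^{Cs_0}Z_U^\zeta$. On $\mathcal D$, the sum of these bounds over $U$ has expectation at most $n^{(C-cM')s_0}$, which tends to zero for large $M'$. The triangle inequality gives (ii). \qed

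\subsection{Proof of Theorem \ref{thm:oracle}}

Apply \eqref{eq:cap} and \eqref{eq:Ibounds} to $S=S_0\setminus\{j\}$. This gives
\begin{equation}\label{eq:bmin}
n\|b_{0j}\|^2\ge c\lambda\ge cK\log n\qquad(j\in S_0).
\end{equation}
We first prove that, in $P_0$-probability,
\begin{equation}\label{eq:select}
\sum_{S\ne S_0}w(S)/w(S_0)\to0 .
\end{equation}
Fix $\delta>0$ with $(1-2\delta)(1+\epsilon)\ge1+\epsilon/2$. By \eqref{eq:Wup} and \eqref{eq:w0}, w.h.p.\ all cores of size at most $2s_0$ satisfy
\begin{equation}\label{eq:crude}
W(U)/w(S_0)\le n^{Cs_0}\exp\{\lambda(s_0-|U|)-(1-\delta)nI(U)\}.
\end{equation}
Larger cores are negligible by Lemma \ref{lem:core}(iii).

\medskip\noindent\emph{Proof of \eqref{eq:select} in case (a).}
The expression in braces in \eqref{eq:crude} is at most $-\epsilon\lambda/2$ if $|U|<s_0$, by \eqref{eq:cap}. It is at most $-\lambda$ if $|U|>s_0$. If $|U|=s_0$ and $U\ne S_0$, then $U$ misses an active row, so by \eqref{eq:Ibounds} and \eqref{eq:bmin} it is at most $-c(n\wedge\lambda)$. Since $s_0\log n=o(n\wedge\lambda)$, all cores other than $S_0$ are together negligible. Finally,
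\[
E_0[\{W(S_0)-w(S_0)\}/\Lik(\vt_0)]\le2p\,\omega^{s_0+1}\le p^{-\kappa}\omega^{s_0}.
\]
This term is negligible by \eqref{eq:w0}, because $n^{Cs_0}p^{-\kappa}\to0$.

\medskip\noindent\emph{Proof of \eqref{eq:select} in case (b).}
The cores are now the subsets $S$ of $S_0$. Write $T=S_0\setminus S$ and $G=G_S=B_{0,T}^\top B_{0,T}$. By \eqref{eq:cap}, $nI(S)\ge(1+\epsilon)|T|\lambda$. If $I(S)>c_1$, the right side of \eqref{eq:crude} is therefore at most $n^{Cs_0}e^{-cn}$, and these cores are together negligible. Let $\mathcal S$ be the family of the remaining subsets. For $S\in\mathcal S$, the parameter $\vt_S$ is regular and $\|G\|\le CI(S)$.

\smallskip\emph{Step 1: localization.}
Let $r>0$ be a small constant, to be chosen in Step 3, and let $A_S=\{d(\cdot,\vt_S)\le r\}$. Use Lemma \ref{lem:int}(i) and (iii), Markov's inequality and $|\mathcal S|\le2^{s_0}$. W.h.p., for all $S\in\mathcal S$,
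\begin{equation}\label{eq:local}
m(S)\ge n^{-Cs_0}\Lik(\vt_S),\qquad\int_{A_S^c}\Lik\,d\Pi_S\le m(S)/2 .
\end{equation}

\smallskip\emph{Step 2: adding inactive covariates.}
Let $V$ be disjoint from $S_0$. Averaging the likelihood over $X_V$ deletes $B_V$ and replaces $\Sigma$ by $\Sigma+B_V^\top B_V$. Hence
\[
E_0\{W(S)-w(S)\mid X_{S_0},Y\}\le2p\omega\cdot\omega^{|S|}\,\tilde m(S).
\]
Here $\tilde m(S)$ is $m(S)$ with $\pi_\Sigma$ replaced by the density $\tilde\pi$ of $\Sigma+B_V^\top B_V$, where $V\ne\emptyset$ has probability proportional to $\omega^{|V|}$ and its rows are drawn from $g$.

Since $E|V|\le2$, the density $\tilde\pi$ satisfies the moment condition of Lemma \ref{lem:int}(iii). As in Step 1, w.h.p.\ the part of $\tilde m(S)$ from $A_S^c$ is at most $m(S)$ for all $S\in\mathcal S$. Also, $\tilde\pi$ is a mixture of translates of $\pi_\Sigma$, so $\tilde\pi\le\sup\pi_\Sigma\le C\pi_\Sigma$ on $A_S$. Thus $\tilde m(S)\le Cm(S)$ for all $S\in\mathcal S$, on an event that holds w.h.p.\ and is determined by $(X_{S_0},Y)$. The conditional Markov inequality and $p\omega\to0$ give
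\[
\sum_{S\in\mathcal S}W(S)=\{1+o_{P_0}(1)\}\sum_{S\in\mathcal S}w(S).
\]

\smallskip\emph{Step 3: deleting active covariates.}
Fix $S\in\mathcal S$ with $T\neq\emptyset$. Write the points of $A_S$ supported on $S$ as $\vt=(B_S,\Sigma+G)$. Then $\|B_S-B_{0,S}\|_F\le r$ and $\|\Sigma-\Sigma_0\|\le Cr$. Let $\vt^+$ have rows $B_S$ on $S$, rows $B_{0,T}$ on $T$, and covariance $\Sigma$. Note that $(\vt_S)^+=\vt_0$.

Perturb the rows $T$ of $\vt^+$ by a matrix $H$ that is uniform on $[-N^{-2},N^{-2}]^{|T|\times q}$. On $\mathcal D$ we have $\|X_TH\|_F\le1$. By Lemma \ref{lem:score}, the log-likelihood changes by at least a linear function of $H$ minus $L$. By Jensen's inequality, the average likelihood is at least $e^{-L}\Lik(\vt^+)$. By \eqref{eq:prior} and \eqref{eq:bmin}, $g\ge n^{-C}$ at each perturbed row. Also $\pi_\Sigma(\Sigma)\ge c\,\pi_\Sigma(\Sigma+G)$. Therefore
\[
m(S_0)\ge n^{-C|T|}\int_{A_S}\Lik(\vt^+)\,d\Pi_S(\vt).
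\]
Let $Q_S$ be the probability measure proportional to $1_{A_S}\Lik\,d\Pi_S$. By \eqref{eq:local} and Jensen's inequality,
\begin{equation}\label{eq:BF}
\frac{m(S)}{m(S_0)}\le2n^{C|T|}\int\frac{\Lik(\vt)}{\Lik(\vt^+)}\,dQ_S=2n^{C|T|}e^{-\imath(S)}\,\Xi_S,
\qquad\Xi_S=\int\frac{\Lik(\vt_0)\Lik(\vt)}{\Lik(\vt_S)\Lik(\vt^+)}\,dQ_S .
\end{equation}

Now condition on $(X_S,Y)$, which determines $Q_S$. Put $\mu_i=B_S^\top x_{i,S}$ and $\mu_{0i}=B_{0,S}^\top x_{i,S}$. The vectors $x_{i,T}$ are conditionally independent, with densities
\[
\nu_i(z)=\phi(z)\,\frac{f(y_i\mid\mu_{0i}+B_{0,T}^\top z,\Sigma_0)}{f(y_i\mid\mu_{0i},\Sigma_0+G)},
\]
where $\phi$ is the standard normal density. By Lemma \ref{lem:score}, $-\nabla^2\log\nu_i\succeq\Id$. For fixed $\vt$, put
\[
\psi_i(z)=\log\frac{f(y_i\mid\mu_i+B_{0,T}^\top z,\Sigma)}{f(y_i\mid\mu_{0i}+B_{0,T}^\top z,\Sigma_0)},
\qquad\text{so that}\quad
\int e^{\psi_i}d\nu_i=\frac{f(y_i\mid\mu_i,\Sigma+G)}{f(y_i\mid\mu_{0i},\Sigma_0+G)} .
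\]
The integrand of $\Xi_S$ is $\prod_i\{e^{-\psi_i(x_{i,T})}\int e^{\psi_i}d\nu_i\}$. By \eqref{eq:BG} applied to $\pm\psi_i$, its conditional mean satisfies
\[
\prod_i\int e^{-\psi_i}d\nu_i\int e^{\psi_i}d\nu_i\le\prod_i\Bigl(\int e^{\|\nabla\psi_i\|^2}d\nu_i\Bigr)^2 .
\]

Let $\bar u_i(z)=E_0(u_i\mid x_{i,S},\,x_{i,T}=z,\,y_i)$. Lemma \ref{lem:score} gives
\[
\|\nabla\psi_i(z)\|^2\le C\|G\|\,\bigl\{\|\mu_i-\mu_{0i}\|^2+r^2+r^2\|\bar u_i(z)\|^2\bigr\}.
\]
Put $V_i=\log\int\exp\{\|\bar u_i\|^2/(4L)\}\,d\nu_i$. These variables are independent and do not involve $\vt$. By Jensen's inequality, $E_0e^{V_i}\le E_0e^{\|u_i\|^2/(4L)}\le2^{q/2}$. Combine this with the standard tail bound for the norm of a Gaussian matrix. The event
\[
\Bigl\{\sum_iV_i\le(q+1)n,\quad\|X_S\|\le3\sqrt n\Bigr\}
\]
then fails with probability at most $2e^{-n/2}$, and it is determined by $(X_S,Y)$. On this event $\sum_i\|\mu_i-\mu_{0i}\|^2\le9nr^2$. Also $\int e^{t\|\bar u_i\|^2}d\nu_i\le e^{4LtV_i}$ for $0\le t\le1/(4L)$. For small $r$ we conclude that, on this event,
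\[
E_0(\Xi_S\mid X_S,Y)\le\exp(Cr^2n\|G\|)\le\exp\{Cr^2nI(S)\},
\]
with $C$ independent of $r$. Choose $r$ so that $Cr^2\le\delta/2$.

By Markov's inequality and \eqref{eq:conc}, we have $\Xi_S\le e^{\delta nI(S)}$ and $\imath(S)\ge(1-\delta)nI(S)$, except with probability $3e^{-c|T|\lambda}+2e^{-n/2}$. Then \eqref{eq:BF} gives, for large $K$,
\[
\frac{w(S)}{w(S_0)}\le\exp\{|T|(\lambda+C\log n)-(1-2\delta)nI(S)\}\le e^{-\epsilon|T|\lambda/4}.
\]
There are at most $n^l$ sets $T$ of size $l$, and at most $2^{s_0}$ in all. Since $\lambda\ge K\log n$, both the failure probabilities and the last bounds sum to $o(1)$. With Step 2, this proves \eqref{eq:select}.

\medskip\noindent\emph{The rate.}
Lemma \ref{lem:spike} and \eqref{eq:select} give the claim about large rows. They also reduce \eqref{eq:oracle} to the posterior under $\Pi_{S_0}$. For this posterior we compare the prior masses of shells, as in \cite{GGV}. We may assume that $r_n=M_n\sqrt{s_0/n}\to0$. By Lemma \ref{lem:int}(i) and (iii), the region $d(\cdot,\vt_0)>c_0$ is negligible for any fixed small $c_0>0$.

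Use the coordinates $(B_{S_0},\Sigma^{1/2})$, whose dimension is $D\asymp s_0$. Let $A$ be the cube of side $n^{-1/2}$ centered at $\vt_0$, and let $g_0=\prod_{j\in S_0}g(b_{0j})$. By \eqref{eq:prior} and \eqref{eq:bmin}, $\Pi_{S_0}(A)\ge C^{-s_0}n^{-D/2}g_0$. By Lemma \ref{lem:int}(i), w.h.p.
\begin{equation}\label{eq:evid}
m(S_0)\ge\Pi_{S_0}(A)\,\Lik(\vt_0)\,e^{-Cs_0-M_n}.
\end{equation}

Let $r_n\le r\le c_0$ and $d(\vt,\vt_0)\le2r$. A row with $\|b_j\|\ge\|b_{0j}\|/2$ has $g(b_j)\le Cg(b_{0j})$. By \eqref{eq:bmin} there are at most $Cnr^2/(K\log n)$ other rows, and each has $g(b_j)\le n^Cg(b_{0j})$. The ball of radius $2r$ has volume at most $(Cr^2/s_0)^{D/2}$. Since $nr^2/s_0\ge M_n^2\to\infty$,
\[
\frac{\Pi_{S_0}\{d(\cdot,\vt_0)\le2r\}}{\Pi_{S_0}(A)}\le C^{s_0}\Bigl(\frac{nr^2}{s_0}\Bigr)^{D/2}e^{Cnr^2/K}\le e^{\{C/K+o(1)\}nr^2}.
\]
Split the shell $r<d\le2r$ into $C^{s_0}$ sets of diameter at most $cr$, and apply Lemma \ref{lem:int}(ii). For large $K$,
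\[
E_0\Bigl\{\frac1{\Pi_{S_0}(A)}\int_{r<d\le2r}\frac{\Lik}{\Lik(\vt_0)}\,d\Pi_{S_0}\Bigr\}^\zeta\le e^{-cnr^2}.
\]
Sum over $r=2^lr_n\le c_0$, and use $1\wedge t\le t^\zeta$. On the event \eqref{eq:evid}, the expected posterior mass of $\{r_n<d\le c_0\}$ is at most $2\exp(Cs_0+M_n-cM_n^2s_0)$, which tends to zero. \qed

\subsection{Proofs of Theorems \ref{thm:two} and \ref{thm:limits}}

\begin{proof}[Proof of Theorem \ref{thm:two}]
(i) Lemma \ref{lem:spike} is uniform in $J\supset S_0$. Restricting to $S\subset J$ only removes terms from \eqref{eq:select}, and the posterior under $\Pi_{S_0}$ does not depend on $J$. So the conclusions of Theorem \ref{thm:oracle} hold simultaneously for all $J\supset S_0$. By the last claim of that theorem, w.h.p.\ the posterior median of $\|b_j\|$ exceeds $\eta$ exactly when $j\in S_0$.

(ii) In case (a) we can choose $M_n\to\infty$ with $M_n^2s_0=o(\lambda)$. Put $r_n=M_n\sqrt{s_0/n}$. W.h.p., the three posterior quantiles of every entry are within $r_n$ of its true value. By \eqref{eq:bmin}, each active row has an entry larger than $2r_n$ in absolute value. So each active row lies in $\mathcal A_n$ and has score above $r_n$, while each inactive row has score at most $r_n$. Since $k_n\ge s_0$, we get $S_0\subset\mathcal J_n$. The same argument shows that Step 2 selects every active row.

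By Lemma \ref{lem:spike} and \eqref{eq:select}, the joint Step 2 posterior of the inactive rows in $\mathcal J_n$ is within $o_{P_0}(1)$ in total variation of a continuous symmetric law. So w.h.p.\ all their credible intervals contain zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limits}]
(i) Let $S\subsetneq S_0$ attain $\Cc$, and put $T=S_0\setminus S$ and $v=|T|\log(p/k_n)$. Then $v\to\infty$ and $nI(S)\le(1-\epsilon)v$. Let $P$ be the joint law of the permutation and the data. Define $Q$ in the same way with $\vt_S$ in place of $\vt_0$.

Under $Q$, given the data and the positions of $S$, the positions of $T$ are uniform among the remaining indices. So the success event $\mathcal E$ has $Q(\mathcal E)\le(k_n/p)^{|T|}=e^{-v}$. Under $P$, the variable $\log(dP/dQ)$ has the law of $\imath(S)$. Hence, by \eqref{eq:conc} with $\delta=\epsilon/4$,
\[
P(\mathcal E)\le P_0\{\imath(S)>(1-\epsilon/2)v\}+e^{(1-\epsilon/2)v}Q(\mathcal E)\to0 .
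\]

(ii) Let $Q$ be the law of $Y$ when the $\theta_i$ are independent $\Nor(0,\Sigma_0+Dbb^\top)$, and put $t=b^\top\Sigma_0^{-1}b$. By data processing,
\[
\mathrm{KL}(P_j\|Q)\le\frac12\sum_{i=1}^n\Bigl\{\log(1+Dt)+\frac{(x_{ij}^2-D)t}{1+Dt}\Bigr\}\le\frac n2\log(1+Dt).
\]
Let $j$ be uniform, and let $\bar P$ be the average probability of success. If $Y$ is instead drawn from $Q$ independently of $j$, the probability of success is at most $k_n/p$. Data processing for the success indicator gives $\bar P\log(p/k_n)-\log2\le\frac n2\log(1+Dt)$.
\end{proof}

\end{document}
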